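# A Short Proof of the Stability Conditions for the Error-Gated Hebbian Rule

Claude

*Autonomous unpublished manuscript*

**The error-gated Hebbian rule (EGHR)-β of Isomura and Toyoizumi interpolates between principal and independent component analysis. Its analytical basis is a theorem, in three cases, on fixed points and their linear stability. We derive all three cases from one elementary variance identity and integration by parts in one variable. The sources are independent with finite fourth moments. The prior is either regular enough to differentiate the cost twice under the expectation, or proportional to $\exp(-b|s|^a)$, with finite source moments of order $2a$ and, if $a\le1$, more sources than outputs. Three published assertions are false as printed, and a fourth holds only asymptotically in β. We give counterexamples and prove corrected forms.**

Oja's subspace rule for principal component analysis (PCA) [1] and the Bell–Sejnowski rule for independent component analysis (ICA) [2] both need information that a single synapse does not have. Isomura and Toyoizumi avoided this by multiplying a Hebbian term by a scalar error signal, first for ICA [3] and then for a combination of PCA and ICA, the EGHR-β [4]. The main analytical result of [4] is its Eqs (14)–(18), which we cite as IT(14)–IT(18).

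That result is derived in three supplementary sections, devoted to lemmas, fixed points and stability. The only later rederivation we know is by Yamada [5]. It uses frame theory to recover the relation with Oja's rule, and it is restricted to Gaussian inputs and $\beta=1$.

Here, we use the fact that the cost is built from variances of functions of independent sources. With a Gaussian prior, one identity turns the cost into an explicit quartic polynomial. With a general prior, the same identity splits the Hessian at a separating solution into blocks of size one and two. In the following, we state the theorem, compare it with the published version, and prove it without using any lemma of [3–5].

## Results

**The model and the notion of stability.** Let $s_1,\dots,s_M$ be independent sources with zero mean, unit variance and finite kurtoses $\kappa_i=\langle s_i^4\rangle-3$. The input is $\mathbf x=A\mathbf s$, where $A=R\Lambda^{1/2}B$ with rotations $R,B$ and a positive diagonal matrix $\Lambda$. The $N\le M$ outputs are $\mathbf u=W\mathbf x=K\mathbf s$, where $K=WA$. For an even positive prior density $p_0$, put

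$$z=-\log p_0,\qquad g=z',\qquad E=\sum_{i\le N}z(u_i),\qquad V=\tfrac12(|\mathbf u|^2-|\mathbf x|^2).$$

For $0\le\beta\le1$, the cost is

$$L=(1-\beta)L_I+\beta L_P,\qquad L_I=\tfrac12\operatorname{var}(E)-\langle E\rangle,\qquad L_P=\tfrac12\operatorname{var}(V). \tag{1}$$

With $w=E-\langle E\rangle-1$, the EGHR-β is

$$\dot W\propto-\frac{\partial L}{\partial W}=-\big\langle[(1-\beta)\,w\,g(\mathbf u)+\beta(V-\langle V\rangle)\mathbf u]\,\mathbf x^T\big\rangle. \tag{2}$$

Let $Q(X)=\partial_t^2L(K+tX)|_{t=0}$ be the Hessian. Since (2) is a gradient flow and $A$ is invertible, a fixed point is (linearly) *stable* exactly when $Q$ is positive definite. For the Gaussian prior, $L$ is invariant under rotations of the output. We then call a fixed point *stable up to rotation* if $Q(X)>0$ except in the directions $X=ZK$ with $Z$ antisymmetric.

The published conditions involve $g'$, so they presuppose some regularity. We call the prior *regular* if:

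- $g$ is locally absolutely continuous, and $g'$ is continuous outside a finite set;
- $E^2$, $|\partial_KE|^2$ and $(1+|E|)|\partial_K^2E|$ are uniformly integrable for $K$ near $(I,O)$.

A *power prior* is a unit-variance density $p_0\propto\exp(-b|s|^a)$ with $a>0$. When using it, we assume that the sources have finite moments of order $2a$, so that $L$ is finite. It is regular for $a>1$ (see Methods).

**The fixed-point and stability theorem.** Define

$$c_i=1+\kappa_i/2=\tfrac12\operatorname{var}(s_i^2),\qquad r_i=\beta c_i\Lambda_{ii}+1-\beta,\qquad d_i=r_i/c_i\ \ (\text{if }c_i>0), \tag{3}$$

$$\Omega_{ij}=\operatorname{cov}\Big(\sum_{l\le N}z(s_l),\ g'(s_i)s_j^2\Big)\qquad(i\le N,\ j\le M). \tag{4}$$

For a power prior, let $J=\langle g(s)^2\rangle$ with $s\sim p_0$. This equals $\langle g'\rangle$ for $a>1$ and is $+\infty$ for $a\le1/2$. Put

$$h_{ij}(\sigma)=J\Big[\beta c_i(\Lambda_{ii}-\sigma^2)+(1-\beta)\frac{a-2}{a}\,\sigma^{2a-2}\Big]+\beta(\sigma^2-c_j\Lambda_{jj}). \tag{5}$$

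**Theorem.**

*Case 1.* Let $B=I$, let the prior be unit Gaussian, and let $0\le\beta\le1$.

(a) If $c_1,\dots,c_N>0$, then every

$$K=(P,O)\quad\text{with}\quad P^TP=\mathrm{Diag}[d_1,\dots,d_N] \tag{6}$$

is a fixed point. It is stable up to rotation if and only if $d_i>r_j$ for all $i\le N<j$.

(b) If $\kappa_i+\kappa_j\le0$ for all $i\ne j$, then every fixed point that is stable up to rotation has the form (6) after relabelling the sources.

*Case 2.* Let $\beta=0$, and let $s_1,\dots,s_N$ follow $p_0$.

(a) For a regular prior, $K=(I,O)$ is a fixed point. It is stable if and only if

$$1+\Omega_{ii}>0\ \ (i\le N),\qquad \Omega_{ij}>1\ \ (i\ne j\le N),\qquad \Omega_{ij}>0\ \ (i\le N<j). \tag{7}$$

(b) For a power prior with any $a>0$ and $M>N$, $(I,O)$ is a fixed point, and it is stable if and only if $a>2$.

*Case 3.* Let $s_1,\dots,s_N$ follow $p_0$. Fix all other parameters, and let $\beta\ge0$ be sufficiently small.

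(a) If the prior is regular and the Hessian in Case 2 is nonsingular, then for any $B$ there is a fixed point $K=(I,O)+\mathcal O(\beta)$.

(b) Let $B=I$ and take a power prior, with $M>N$ if $a\le1$. There is a fixed point $K=(\mathrm{Diag}[\sigma_i],O)$ with $\sigma_i=1+\mathcal O(\beta)$. It is stable (up to rotation if $a=2$) if and only if $h_{ij}(1)>0$ for all $i\le N<j$.

(c) For $a>1$, the criterion in (b) may be replaced by $h_{ij}(\sigma_i)>0$. It then holds for all β below a bound that depends only on $a$ and $\Lambda_{11},\dots,\Lambda_{NN}$.

**Relationship to the published statement.** Equation (6) is IT(14)–IT(15), the inequality $d_i>r_j$ is IT(16), and $h_{ij}(1)>0$ is IT(18). Expanding (4) by independence gives the $\Omega_{ij}$ of IT(17). The theorem departs from the printed text in four places, each forced by a counterexample in Methods.

1. In [4], the form (6) is said to be necessary for a nonzero fixed point. This is false, even for stable fixed points. Case 1(b) gives a valid converse.
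2. The middle condition of IT(17) is $\Omega_{ij}\Omega_{ji}>1$, which wrongly admits $\Omega_{ij}<-1$. The printed and corrected conditions agree whenever $\Omega_{ij}\ge0$, as for every power prior with $a>1$.
3. Case 3(a) is stated in [4] without a nondegeneracy hypothesis, and it fails without one.
4. IT(18) is correct for sufficiently small β with the other parameters fixed. It is not the exact threshold at a given $\beta>0$. Case 3(c) supplies that threshold.

## Discussion

The proof is short because it never linearizes the matrix equation (2). Case 1 is read from a polynomial, and Case 2 takes two derivatives of a variance. In Case 3, the $\mathcal O(\beta)$ correction never has to be computed: for $B=I$, symmetry leaves one scalar equation per output, which is substituted directly into the Hessian.

The ingredients are classical. The variance identity is an instance of Hoeffding's orthogonality [6], and the integration by parts is familiar from Stein [7]. Gamarnik, Kızıldağ and Zadik [8] use a fourth-moment formula like (9) for quadratic networks. The $2\times2$ blocks are standard in ICA stability analysis [9], and the original EGHR was analyzed in [3]. Case 1(b) uses the frame potential [10] and a plane rotation familiar from the Schur–Horn theorem. Our comparison with [4] rests on that article's account of its supplement, whose full text we have not consulted, so individual steps may coincide.

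Some questions are left open. The informal summary in [4] speaks of the "only" stable fixed point. This is false without restrictions (counterexample 1), and we make no uniqueness claim in Cases 2 and 3. Among priors that are not regular, we treat only the power priors in Cases 2(b) and 3(b). In particular, we do not treat the uniform prior, or $a\le1$ with $M=N$, where the $g'$ in the published conditions would need a distributional meaning.

## Methods

We first derive two formulas for the cost from a variance identity. We then read off the fixed points and their stability. The routine analytic justifications and the counterexamples come last.

**A variance identity and two formulas for the cost.** For $i\le n\le M$, let $f_i=f_i(s_i)$ have zero mean, with all $f_is_j$ square-integrable, and put $m_i=\langle f_is_i\rangle$. Then

$$\operatorname{var}\Big(\sum_{i,j}X_{ij}f_is_j\Big)=\sum_{i,j}\operatorname{var}(f_is_j)X_{ij}^2+\sum_{i\ne j\le n}m_im_jX_{ij}X_{ji}. \tag{8}$$

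Indeed, $f_is_j$ and $f_ks_l$ are uncorrelated unless $\{i,j\}=\{k,l\}$: otherwise either they are independent, or some index occurs exactly once and contributes a factor of mean zero. For $i\ne j$, the covariance of $f_is_j$ and $f_js_i$ is $m_im_j$.

*Gaussian prior.* For $f_i=s_i$ and symmetric $X$, (8) becomes

$$\operatorname{var}(\mathbf s^TX\mathbf s)=2\sum_{i\ne j}X_{ij}^2+2\sum_jc_jX_{jj}^2.$$

Let $B=I$, and let $\mathbf k_1,\dots,\mathbf k_M$ be the columns of $K$. Taking $X=K^TK$ in $L_I$ and $X=K^TK-\Lambda$ in $L_P$ gives

$$4L=\sum_{i\ne j}(\mathbf k_i\cdot\mathbf k_j)^2+\sum_j\big(c_j|\mathbf k_j|^4-2r_j|\mathbf k_j|^2\big)+\text{const}. \tag{9}$$

At $\beta=1$, this is a formula for $L_P$, which does not depend on the prior.

*General prior.* Along $K+tX$,

$$\partial_tL_I=\langle w\,\partial_tE\rangle,\qquad \partial_t^2L_I=\operatorname{var}(\partial_tE)+\langle w\,\partial_t^2E\rangle,$$

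$$\partial_tE=\sum_{i,j}X_{ij}\,g(u_i)s_j,\qquad \partial_t^2E=\sum_ig'(u_i)\Big(\sum_jX_{ij}s_j\Big)^2.$$

Let $s_1,\dots,s_N$ follow $p_0$, and let $K=(\mathrm{Diag}[\sigma_i],O)$ with $\sigma_i>0$. Then $w$ is even in each of $s_1,\dots,s_N$ and does not involve the other sources. Also, $g$ is odd and $g'$ is even. Hence only the terms $j=i$ survive in $\langle w\,\partial_tE\rangle$, and only the squares $s_j^2$ survive in $\langle w\,\partial_t^2E\rangle$. Applying (8) with $f_i=g(u_i)$, we obtain

$$\frac{\partial L_I}{\partial K_{ij}}=\delta_{ij}\langle w\,g(u_i)s_i\rangle,\qquad \partial_t^2L_I=\sum_{i,j}H_{ij}X_{ij}^2+\sum_{i\ne j\le N}m_im_jX_{ij}X_{ji}, \tag{10}$$

$$H_{ij}=\operatorname{var}\big(g(u_i)s_j\big)-\langle g'(u_i)s_j^2\rangle+\operatorname{cov}\big(E,\ g'(u_i)s_j^2\big). \tag{11}$$

We evaluate these expectations by integration by parts. Since $p_0'=-gp_0$, for $s\sim p_0$ we have

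$$\langle g\varphi\rangle=\langle\varphi'\rangle. \tag{12}$$

For a power prior, we drop an irrelevant constant and take $z=b|s|^a$, so that $gs=az$. The choice $\varphi=s|s|^\rho$ gives $a\langle z|s|^\rho\rangle=(\rho+1)\langle|s|^\rho\rangle$ for $\rho>-1$. Thus,

$$\langle z\rangle=\operatorname{var}(z)=\frac1a,\qquad \operatorname{cov}(z,|s|^\rho)=\frac\rho a\langle|s|^\rho\rangle. \tag{13}$$

**Fixed points.**

*Case 1.* By (9), $K$ is a fixed point if and only if

$$\sum_{i\ne j}(\mathbf k_i\cdot\mathbf k_j)\mathbf k_i+(c_j|\mathbf k_j|^2-r_j)\mathbf k_j=0\quad\text{for every }j. \tag{14}$$

The matrices (6) satisfy this equation.

*Case 2.* Take $\sigma_i=1$. Equation (12) with $\varphi=s_i$ gives $m_i=1$. With $\varphi=ws_i$, it gives $\langle w\,g(s_i)s_i\rangle=\langle w\rangle+m_i=0$. The gradient in (10) therefore vanishes.

*Case 3.* Part (a) is the implicit function theorem, applied to $\partial L/\partial K=0$ at $K=(I,O)$ and $\beta=0$.

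For (b), both gradients are diagonal at $K=(\mathrm{Diag}[\sigma_i],O)$, by (10) and (14). By (13), the diagonal entries for $L_I$ are $a\sigma_i^{a-1}\langle w\,z(s_i)\rangle=\sigma_i^{a-1}(\sigma_i^a-1)$. Those for $L_P$ are $c_i\sigma_i(\sigma_i^2-\Lambda_{ii})$. Hence $K$ is a fixed point if and only if

$$(1-\beta)\,\sigma_i^{a-2}(\sigma_i^a-1)=\beta c_i(\Lambda_{ii}-\sigma_i^2). \tag{15}$$

At $\beta=0$, the root $\sigma_i=1$ is simple, so it continues to a root $1+\mathcal O(\beta)$. This calculation uses only the expectation in (2), which converges for every $a>0$.

**Linear stability.**

*Case 1.* Let $K$ be as in (6), let $\boldsymbol\xi_j$ be the columns of $X$, and put $Y_{ij}=\mathbf k_i\cdot\boldsymbol\xi_j$ for $i\le N$. Since $\mathbf k_1,\dots,\mathbf k_N$ is an orthogonal basis, $|\boldsymbol\xi_j|^2=\sum_iY_{ij}^2/d_i$. The second-order terms of (9) give

$$Q(X)=\sum_{i<j\le N}(Y_{ij}+Y_{ji})^2+2\sum_{i\le N}c_iY_{ii}^2+\sum_{i\le N<j}\Big(1-\frac{r_j}{d_i}\Big)Y_{ij}^2. \tag{16}$$

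The output rotations $X=ZK$ correspond to $Y=(P^TZP,O)$. These are exactly the matrices whose left block is antisymmetric and whose right block is zero. This proves (a).

For (b), let $K$ be a fixed point that is stable up to rotation, and rewrite (9) as

$$4L=\operatorname{tr}\big[(KK^T)^2\big]+\sum_j\big(\tfrac12\kappa_j|\mathbf k_j|^4-2r_j|\mathbf k_j|^2\big)+\text{const}.$$

Replace two columns $\mathbf k_i,\mathbf k_j$ by $\mathbf k_i\cos\theta+\mathbf k_j\sin\theta$ and $\mathbf k_j\cos\theta-\mathbf k_i\sin\theta$. This preserves $KK^T$ and changes the two squared norms by $\pm\tau(\theta)$, where $\tau'(0)=2\,\mathbf k_i\cdot\mathbf k_j$. So $L$ changes by $\alpha\tau+(\kappa_i+\kappa_j)\tau^2/8$ for a constant $\alpha$. If $\tau'(0)\ne0$, stationarity forces $\alpha=0$. Then $Q\le0$ in a direction that changes a column norm, which no output rotation does. Hence the columns are orthogonal.

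By (14), each nonzero column now satisfies $c_j|\mathbf k_j|^2=r_j$. Here $c_j>0$, since otherwise $c_j=r_j=0$ and rescaling $\mathbf k_j$ would leave $L$ constant. If fewer than $N$ columns were nonzero, we could move a zero column $\mathbf k_j$ along a unit vector orthogonal to all columns. This gives $Q=-r_j\le0$ in a direction that is not an output rotation. Thus $K$ has the form (6) after relabelling.

*Case 2.* Equation (12) with $\varphi=g$ and $\varphi=gs^2$ gives $\langle g^2\rangle=\langle g'\rangle$ and $\langle g^2s^2\rangle=\langle g's^2\rangle+2$. Since $m_i=1$, the first two terms of (11) add up to $\delta_{ij}$. The third is $\Omega_{ij}$. Therefore,

$$Q(X)=\sum_{i,j}\Omega_{ij}X_{ij}^2+\sum_{i,j\le N}X_{ij}X_{ji}. \tag{17}$$

The first $N$ sources are identically distributed, so $\Omega_{ij}=\Omega_{ji}$ for $i,j\le N$. The eigenvalues of $Q$ are thus $1+\Omega_{ii}$, $\Omega_{ij}\pm1$ for $i<j\le N$, and $\Omega_{ij}$ for $j>N$. This proves (a).

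For a power prior with $a>1$, we have $g'=a(a-1)b|s|^{a-2}$, and (13) gives

$$1+\Omega_{ii}=a,\qquad \Omega_{ij}=J\ \ (i\ne j\le N),\qquad \Omega_{ij}=\frac{a-2}{a}J\ \ (j>N). \tag{18}$$

By the Cauchy–Schwarz inequality, $J\ge\langle gs\rangle^2=1$, with equality only for $a=2$. This proves (b) for $a>1$.

*Case 3.* If $a=2$, then $J=c_i=1$ for $i\le N$, (15) gives $\sigma_i^2=d_i$, and $h_{ij}(\sigma)=d_i-r_j$ for every $\sigma$. Both (b) and (c) follow from Case 1.

Let $a>1$ and $a\ne2$. By (9) and (10), an entry $X_{ij}$ with $j>N$ enters $Q$ only through its square, with coefficient $(1-\beta)H_{ij}+\beta(\sigma_i^2-c_j\Lambda_{jj})$. By (11) and (13),

$$H_{ij}=J\sigma_i^{a-2}(\sigma_i^a-1)+\frac{a-2}{a}J\sigma_i^{2a-2}.$$

Substituting (15) shows that the coefficient is $h_{ij}(\sigma_i)$. The rest of $Q$ is a form in the entries with $j\le N$, and it depends only on $\beta$, $a$ and $\Lambda_{11},\dots,\Lambda_{NN}$. By (18), it is positive definite at $\beta=0$, and hence for small β. This proves (c). As $\beta\to0$, both $h_{ij}(\sigma_i)$ and $h_{ij}(1)$ tend to $J(a-2)/a\ne0$, which proves (b) for $a>1$.

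*Cases 2(b) and 3(b) for $a\le1$.* Here $M>N$ and $h_{ij}(1)<0$ for small β, so we must show instability. A Hessian need not exist, so we exhibit a line along which $L$ decreases at least quadratically.

Replace $u_1$ by $\sigma_1(s_1+ts_M)$, which remains independent of the other outputs. Put

$$\lambda=\sigma_1^a,\qquad F=\tfrac12\lambda^2(z-1/a)^2-\lambda z,\qquad \Phi(y)=\langle F(s_1+y)-F(s_1)\rangle.$$

A variance is at most the mean square deviation from any constant, so $L_I$ changes by at most $\langle\Phi(ts_M)\rangle$. Since $F$ and $p_0$ are even,

$$2\Phi(y)=-\int[F(s+y)-F(s)]\,[p_0(s+y)-p_0(s)]\,ds.$$

Near $s=0$, both $F$ and $p_0$ decrease with $|s|$, so the integrand is nonnegative there for small $y$. Fatou's lemma near zero and dominated convergence elsewhere give

$$\limsup_{y\to0}\frac{2\Phi(y)}{y^2}\le\langle F'g\rangle=\big\langle[\lambda^2(z-1/a)-\lambda]\,g^2\big\rangle\le-\lambda J<-\lambda.$$

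The middle inequality holds because $\langle z\rangle=1/a$ and $g^2$ is a nonincreasing function of $z$ when $a\le1$. Since $\Phi$ grows at most quadratically, $\Phi(y)\le-\lambda y^2/2+Cy^4$ for all $y$ and some $C$. Thus $L_I$ changes by at most $-\lambda t^2/2+\mathcal O(t^4)$. By (9), $\beta L_P$ changes by $\mathcal O(\beta t^2)$, so the point is unstable for small $\beta\ge0$. ∎

**Analytic justifications.** For a regular prior and $K$ near $(I,O)$, each $u_i$ has a density. Vitali's theorem then makes the expected first and second derivatives of $E$ and $E^2$ continuous in $K$. Fubini's theorem identifies them with the derivatives of $\langle E\rangle$ and $\langle E^2\rangle$, so $L$ is $C^2$.

In each use of (12), both $(\varphi p_0)'$ and $\varphi p_0/(1+|s|)$ are integrable. Hence $\varphi p_0$ tends to zero at infinity, and there is no boundary term.

A power prior with $a>1$ satisfies the integrability condition near every $(\mathrm{Diag}[\sigma_i],O)$ with $\sigma_i>0$. For $a\ge2$, the three variables in that condition are bounded by $C(1+|\mathbf s|)^{2a}$. For $1<a<2$, this still bounds the first two, and the third is at most $C(1+|\mathbf s|)^4\sum_i|u_i|^{a-2}$. Its $i$th term is dominated on $|u_i|\ge\delta$. Integrating over $s_i$ first shows that the set $|u_i|<\delta$ contributes $\mathcal O(\delta^{a-1})$, uniformly in $K$.

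**Counterexamples to the literal statement.** The numbering follows the list in Results.

*1.* In Case 1, take $N=1$, $M=2$, $\Lambda=\mathrm{Diag}[4,3]$, $c_1=c_2=c$ and any β. Then $1\le r_1/r_2\le4/3$. With $y_j=K_{1j}^2$, (9) reads

$$4L=2y_1y_2+c(y_1^2+y_2^2)-2r_1y_1-2r_2y_2+\text{const}.$$

This is stationary at $(y_1,y_2)=(cr_1-r_2,\ cr_2-r_1)/(c^2-1)$. For Laplace sources ($c=5/2$), both coordinates are positive and the quadratic is strictly convex. We obtain a stable fixed point that mixes the two sources. For uniform sources ($c=2/5$), we obtain a mixing saddle, so stability cannot be omitted from Case 1(b).

*2.* Take $M=N=2$ and $z(s)=s^2/2+\sqrt\delta\,\psi(s/\delta)+\text{const}$. Here $\psi$ is smooth, even and compactly supported, with $\int\psi'^2=6\sqrt{2\pi}$. Rescaling to unit variance does not change (4). As $\delta\to0$, $g's^2-s^2\to0$ uniformly, so $\Omega_{11}\to1$. The measure $g^2p_0\,ds$ tends to its Gaussian counterpart plus a point mass of weight 6 at the origin. By (12),

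$$\langle g'\rangle=\langle g^2\rangle\to7,\qquad \operatorname{cov}(z,g')=\langle(z-\langle z\rangle-1)g^2\rangle\to-9.$$

Since $\operatorname{cov}(z,s^2)\to1$, we get $\Omega_{12}\to-2$. For small δ, IT(17) holds, yet (17) has negative eigenvalues.

*3.* Take $N=1$, $M=2$, Gaussian sources and prior, and a nondiagonal $A^TA$. By (8), $4L=\|K^TK-D\|_F^2+\text{const}$, where $D=(1-\beta)I+\beta A^TA$. For $\beta>0$, the transpose of every nonzero fixed point is therefore an eigenvector of $A^TA$. No such points approach $(1,0)$ as $\beta\to0$.

*4.* Take $N=1$, $M=2$, $a>2$, $\Lambda_{11}>1$ and $c_2>0$. Equation (15) gives $\sigma_1=1+\beta c_1(\Lambda_{11}-1)/a+\mathcal O(\beta^2)$, so

$$h_{12}(\sigma_1)-h_{12}(1)=2\beta Jc_1(\Lambda_{11}-1)\frac{(a-1)(a-2)}{a^2}+\mathcal O(\beta^2).$$

This difference is positive for small $\beta>0$ and does not depend on $\Lambda_{22}$. Choose $\Lambda_{22}$ so that $h_{12}(1)=0$. Then IT(18) fails, but the point is stable by Case 3(c).
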